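# Centering on the fly can make the posterior sampler for the Besag–York–Mollié model transient

Claude

*Autonomous unpublished manuscript*

**Abstract.** Samplers for spatial hierarchical models often impose the sum-zero constraint on intrinsic conditional autoregressive random effects by centering on the fly. Ferreira (2019) proved that, in the absence of data, this procedure has the intended limiting distribution. We show that with data it may have no limiting distribution at all. We consider the Poisson model of Besag, York and Mollié with positive counts, a flat prior for the fixed effects and gamma priors for the precisions, and we assume that the random effects are drawn from their full conditional distributions. The posterior distribution is proper. Nevertheless, if the centering is followed by a Gaussian random walk Metropolis update of the intercept, then the chain is transient for every connected map and every such data set, for almost every choice of the proposal scale and of the prior rate of the spatial precision. If the centering is followed by a Gibbs update of a slope, then the chain is transient for large counts under an explicit generic condition. For Gaussian data with known variances and Gibbs updates, we determine exactly when the limit is the posterior distribution, and we bound the limiting covariance matrix under explicit conditions.

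*Key words and phrases.* Areal data, disease mapping, ICAR models, Markov chain Monte Carlo, transience.

## 1 Introduction

Hierarchical models for areal data commonly describe spatial dependence through random effects with an intrinsic conditional autoregressive (ICAR) prior (Besag and Kooperberg, 1995). The leading example is the disease mapping model of Besag, York and Mollié (1991), or BYM model. Because the ICAR prior says nothing about the overall level of the random effects, they are constrained to sum to zero. A popular way to enforce the constraint is *centering on the fly*: the random effects are updated one at a time as if there were no constraint, and their average is then subtracted.

Ferreira (2019) asked which distribution this procedure simulates. He showed that, when it is applied to the prior alone, the limit is the singular Gaussian distribution $N(\mathbf 0,\tau^{-1}\mathbf H^+)$ of Keefe, Ferreira and Franck (2018). However, the procedure is used for posterior simulation. The argument for the prior rests on invariance under the addition of a constant to all random effects, and the likelihood does not have this invariance.

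Here we show that centering on the fly can destroy the existence of a limiting distribution, and that in the BYM model no special data are needed for this to happen. Assume positive counts, a flat prior for the fixed effects, gamma priors for the precisions, and exact conditional draws of the random effects. The outcome depends on the update of the fixed effects that directly follows the centering.

- If it is a Gibbs update of the intercept, then the posterior distribution is invariant. This case is elementary and essentially known.
- If it is a Gaussian random walk Metropolis update of the intercept, then the chain is transient. This holds for every connected map, every vector of positive counts and every full rank design, outside a null set of values of the proposal scale and one hyperparameter (Theorem 4.1).
- If it is a Gibbs update of a slope, then the chain is transient for large counts, provided that an explicit function of the covariate and the relative counts does not vanish (Theorem 4.2).

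In the transient cases, vague Gaussian priors for the fixed effects are no remedy. As their variance grows, the total variation distance between the posterior and any invariant distribution of the sampler tends to one (Corollary 4.1).

The result may be surprising, because the centering changes a single linear combination of the parameters, usually by a small amount. The mechanism is as follows. The posterior has a ridge with polynomial tails, along which the fixed effects and the unstructured random effects cancel. Far along the ridge, the force that pulls the chain back tends to zero. The error made by the centering does not tend to zero. Although that error has mean zero, the skewness of the Poisson likelihood turns it into a steady drift along the ridge.

We also study Gaussian data with known variances and Gibbs updates (Theorem 5.1). We characterize the cases in which the limit is the posterior. When the intercept is the last fixed effect to be updated, a limit exists for all maps and designs if the arithmetic mean of the error precisions is at most twice their harmonic mean. The factor two cannot be increased. Even when a limit exists, the variance of a slope can be several times too large.

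Gelfand and Sahu (1999) studied Gibbs samplers for overparameterized models, including recentering that leaves the linear predictor unchanged. The work closest to ours concerns partially collapsed Gibbs samplers. Van Dyk and Park (2008) and Jin and Hobert (2022) showed that reordering the steps of such samplers can change the invariant distribution, and van Dyk and Jiao (2015) showed the same for the use of Metropolis steps. The defect of centering on the fly is of this type, and its informal character is discussed by Paciorek (2009). It is also known that small perturbations of an ergodic chain can be transient (Roberts, Rosenthal and Schwartz, 1998, Medina-Aguayo, Lee and Roberts, 2016). Our contribution is to prove that, for the schemes above, transience is the generic outcome in a standard model. In contrast to the situation studied by Hobert and Casella (1996), the posterior is proper.

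Section 2 presents the models and Section 3 the sampler. Section 4 states and proves the results for count data, and Section 5 those for Gaussian data. Section 6 discusses consequences and limitations. The lemmas are proved in the Appendix.

## 2 Hierarchical models with ICAR random effects

Consider $n\ge2$ subregions with weights $g_{ij}=g_{ji}\ge0$, $i\ne j$, that define a connected graph. Let $h_i=\sum_{j\ne i}g_{ij}$ and $\mathbf D=\operatorname{diag}(h_1,\dots,h_n)$. Let $\mathbf L$ be the strictly lower triangular matrix with entries $g_{ij}$, and put
$$\mathbf H=\mathbf D-\mathbf L-\mathbf L',\qquad \mathbf P=\mathbf I-n^{-1}\mathbf 1\mathbf 1'.$$
The sum-zero constrained ICAR prior $\boldsymbol\phi\mid\tau\sim N(\mathbf 0,\tau^{-1}\mathbf H^+)$ has density proportional to $\tau^{(n-1)/2}\exp(-\tau\boldsymbol\phi'\mathbf H\boldsymbol\phi/2)$ on the hyperplane $\mathbf 1^\perp$.

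Let $\mathbf Z=(\mathbf 1,\mathbf X)$ be a design matrix of full column rank with $p\ge0$ covariates. The fixed effects $\boldsymbol\gamma=(\alpha,\boldsymbol\beta')'$ consist of an intercept and $p$ slopes, and have a flat prior. Throughout, a bar denotes the average of the elements of a vector, $|\cdot|$ is the Euclidean norm, and $c$ is a finite constant that may change from line to line.

The *BYM model* for conditionally independent counts with known expected counts $m_i>0$ is
$$y_i\sim\text{Poisson}(\mu_i),\qquad \mu_i=m_ie^{\eta_i},\qquad \boldsymbol\eta=\mathbf Z\boldsymbol\gamma+\boldsymbol\phi+\boldsymbol\theta, \tag{1}$$
where $\boldsymbol\theta\mid\omega\sim N(\mathbf 0,\omega^{-1}\mathbf I)$. The precisions have independent priors $\tau\sim \text{Ga}(a,b)$ and $\omega\sim\text{Ga}(a_\omega,b_\omega)$, with positive shapes and rates. We assume that all $y_i\ge1$.

In terms of the residuals $r_i=\log(\mu_i/y_i)$, the likelihood is proportional to $e^{-U(\mathbf r)}$, where
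$$U(\mathbf r)=\sum_{i=1}^n y_i(e^{r_i}-r_i).$$
Let $\nu$ be the distribution on $\mathbb R^n$ with density proportional to $e^{-U}$. Under $\nu$ the $\mu_i$ are independent $\text{Ga}(y_i,1)$ variables.

Each factor of the likelihood is bounded and integrable in $r_i$. By choosing $p+1$ linearly independent rows of $\mathbf Z$, we see that the integral of the likelihood over $\boldsymbol\gamma$ is bounded uniformly in $(\boldsymbol\phi,\boldsymbol\theta)$. Hence the posterior is proper.

The *Gaussian model* is
$$\mathbf y\sim N(\mathbf Z\boldsymbol\gamma+\boldsymbol\phi,\mathbf W^{-1}), \tag{2}$$
where $\tau$ and the positive error precisions $\mathbf W=\operatorname{diag}(w_1,\dots,w_n)$ are known. Its posterior is a proper Gaussian distribution.

## 3 Posterior sampler with centering on the fly

The following algorithm completes that of Ferreira (2019) with a likelihood and with updates of the remaining parameters. The labeling of the subregions is arbitrary.

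**Algorithm 3.1 (Posterior sampler with centering on the fly).**

1. *Choose an initial state with* $\mathbf 1'\boldsymbol\phi=0$.
2. *For* $i=1,\dots,n$, *draw* $\phi_i^*$ *from the full conditional obtained from the product of the likelihood and* $\exp(-\tau\boldsymbol\phi'\mathbf H\boldsymbol\phi/2)$, *ignoring the constraint.*
3. *Replace* $\boldsymbol\phi$ *by* $\mathbf P\boldsymbol\phi^*$.
4. *Visit the blocks of a fixed partition of* $\boldsymbol\gamma$ *in a fixed order. Update each block by a Gibbs move or by a Metropolis move.*
5. *In the BYM model, draw* $\boldsymbol\theta$ *from its full conditional, and then draw*
$$\tau\sim\text{Ga}\Big(a+\frac{n-1}2,\ b+\frac{\boldsymbol\phi'\mathbf H\boldsymbol\phi}2\Big),\qquad \omega\sim\text{Ga}\Big(a_\omega+\frac n2,\ b_\omega+\frac{|\boldsymbol\theta|^2}2\Big).$$
6. *Return to Step* 2.

A *Gibbs move* draws a single coefficient from its full conditional. A *Metropolis move* is one Gaussian random walk Metropolis step with a fixed positive definite proposal covariance matrix. We call the first update in Step 4 the *first move*.

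To see what the centering does, let $\boldsymbol\psi=\boldsymbol\phi+\alpha\mathbf 1$, which ranges over $\mathbb R^n$ and determines $(\boldsymbol\phi,\alpha)$. Let $\boldsymbol\delta=\boldsymbol\phi^*-\boldsymbol\phi$ be the change made in Step 2. The transition from $\boldsymbol\psi$ to $\boldsymbol\psi+\boldsymbol\delta$ is a valid Gibbs sweep for the posterior. Steps 2 and 3 produce instead
$$\boldsymbol\psi+\mathbf P\boldsymbol\delta=\boldsymbol\psi+\boldsymbol\delta-\bar\delta\,\mathbf 1 .$$
Thus the only error is that the intercept is too small by $\bar\delta$. If $\bar\delta$ is added to $\alpha$ in Step 3, then the posterior is invariant. The same holds if the first move is a Gibbs move for $\alpha$, because that move ignores the current value of $\alpha$. We now turn to other first moves.

## 4 Limiting behavior for count data

In the BYM model the state $\mathbf s=(\boldsymbol\phi,\boldsymbol\gamma,\boldsymbol\theta,\tau,\omega)$ belongs to $\mathbf 1^\perp\times\mathbb R^{p+1}\times\mathbb R^n\times(0,\infty)^2$. A subscript $t$ denotes the value at the end of iteration $t$.

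We say that Algorithm 3.1 *escapes* if there is a vector $\mathbf v\ne\mathbf 0$ such that, from every initial state,

(i) with positive probability, $\boldsymbol\gamma_t/t\to\mathbf v$;

(ii) with probability one, each compact set is visited only finitely many times.

By (i), the simulated fixed effects do not converge in distribution. By (ii), the probability of being in a given compact set tends to zero, so there is no invariant probability distribution.

Define the vector $\mathbf d$ by
$$d_i=\Big(y_i-\frac1n\Big)\prod_{j=1}^n\frac{\Gamma(y_j-1/n)\,\Gamma(y_j+1/n)}{\Gamma(y_j)^2}-y_i .$$

**Theorem 4.1.** *Consider the BYM model with positive counts. Suppose that the first move is a Metropolis move for a block $B$, with proposal covariance matrix $\sigma^2\mathbf C$. Suppose that $B$ contains the intercept or, more generally, that the corresponding columns $\mathbf Z_B$ of $\mathbf Z$ satisfy $\mathbf Z_B'\mathbf d\neq\mathbf 0$. Fix everything except $\sigma$ and the prior rate $b$. Then Algorithm 3.1 escapes for all $(\sigma,b)$ outside a closed subset of $(0,\infty)^2$ of Lebesgue measure zero.*

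The second theorem applies in particular to samplers that use only Gibbs moves. For $\mathbf x\in\mathbb R^n$ and $\mathbf w\in(0,\infty)^n$, let $S_k=\sum_iw_ix_i^k$, $c_w=n^{-2}\sum_iw_i^{-1}$, $\overline{x^2}=n^{-1}\sum_ix_i^2$, and
$$\Delta(\mathbf x,\mathbf w)=S_1\big\{c_w(S_2^2-S_1S_3)-S_2\overline{x^2}+S_3\bar x\big\}. \tag{3}$$

**Theorem 4.2.** *Consider the BYM model with fixed graph, design and hyperparameters. Suppose that the first move is a Gibbs move for the slope of a covariate $\mathbf x$.*

(a) *Let $\mathbf y^{(N)}$ be count vectors with $\mathbf y^{(N)}/N\to\mathbf w\in(0,\infty)^n$ and $\Delta(\mathbf x,\mathbf w)\ne0$. Then Algorithm 3.1 escapes for all sufficiently large $N$, whatever the expected counts.*

(b) *Suppose that $n\ge3$ and that $\mathbf x$ takes at least two different nonzero values. Then $\Delta(\mathbf x,\mathbf w)\neq0$ for almost every $\mathbf w$. Moreover, let the data be generated from model* (1) *with fixed $\boldsymbol\gamma,\tau,\omega$ and expected counts $Nm_i$. Then, with probability tending to one as $N\to\infty$, the counts are positive and Algorithm 3.1 escapes.*

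**Corollary 4.1.** *Suppose that Algorithm 3.1 escapes. Replace the flat prior by $\boldsymbol\gamma\sim N(\mathbf 0,\sigma_k^2\mathbf I)$, where $\sigma_k\to\infty$, and suppose that the resulting algorithms have invariant distributions $\Pi_k$. Then the total variation distance between $\Pi_k$ and the corresponding posterior tends to one.*

To prove these results we compare Algorithm 3.1 with a *reference chain*. This chain follows the same steps, except that it omits the prior factor $\exp(-\omega|\boldsymbol\theta|^2/2)$ when it draws $\boldsymbol\theta$. Therefore, it ends each iteration with a fresh residual vector $\mathbf r_t\sim\nu$.

The changes made in Steps 2–4 depend on the state only through $(\boldsymbol\phi,\tau,\mathbf r)$. By an *equilibrium iteration* we mean these steps started with $(\boldsymbol\phi,\tau)$ drawn from the prior and $\mathbf r\sim\nu$ drawn independently. We write
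$$\mathbf r^*=\mathbf r+\boldsymbol\delta,\qquad \mathbf r^c=\mathbf r^*-(\bar r^*-\bar r)\mathbf 1 \tag{4}$$
for the residuals after Steps 2 and 3. The *velocity* $\mathbf v$ is the expected change of $\boldsymbol\gamma$ in an equilibrium iteration.

We use two auxiliary facts and four lemmas.

**Auxiliary Fact 4.1** (Durrett, 2019, Section 4.3). *Let $\mathbb P$ and $\mathbb Q$ be probability measures on the $\sigma$-field generated by a filtration $(\mathcal F_t)$. Suppose that on $\mathcal F_t$ the measure $\mathbb P$ has density $\Lambda_t$ with respect to $\mathbb Q$. Then $\Lambda_t$ converges $\mathbb Q$-almost surely to a limit $\Lambda_\infty$, and $\mathbb P(A)\ge\int_A\Lambda_\infty\,d\mathbb Q$ for every event $A$.*

**Auxiliary Fact 4.2** (Mityagin, 2020). *If a real analytic function on a connected open subset of Euclidean space is not identically zero, then its zero set has Lebesgue measure zero.*

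**Lemma 4.1.** *Let $\mathbf x\ne\mathbf 0$, and let $u$ have density proportional to $e^{-U(\mathbf r+u\mathbf x)}$. Then $E|u|\le c(1+|\mathbf r|)$, where $c$ depends only on $\mathbf x$.*

**Lemma 4.2.** *In an equilibrium iteration, $\mathbf r^*\sim\nu$ and the change of $\boldsymbol\gamma$ is integrable. From every initial state, the reference chain satisfies almost surely*
$$\boldsymbol\gamma_t/t\to\mathbf v,\qquad\boldsymbol\phi_t/t\to\mathbf 0,\qquad\boldsymbol\theta_t/t\to-\mathbf Z\mathbf v .$$

**Lemma 4.3.** *We have $\mathbf 1'\mathbf d>0$. If the first move is a Metropolis move for the block $B$ with proposal covariance matrix $\sigma^2\mathbf C$, then the subvector $\mathbf v_B$ is real analytic in $(\sigma,b)\in(0,\infty)^2$, and*
$$\lim_{\sigma\to0}\ \lim_{b\to\infty}\ \sigma^{-2}\mathbf v_B=-\tfrac12\mathbf C\mathbf Z_B'\mathbf d .$$

**Lemma 4.4.** *Suppose that the first move is a Gibbs move for the slope of $\mathbf x$, and let $v_x$ be the corresponding element of $\mathbf v$. If $\mathbf y^{(N)}/N\to\mathbf w\in(0,\infty)^n$, then $Nv_x\to\Delta(\mathbf x,\mathbf w)/S_2^3$.*

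The next proposition transfers the drift of the reference chain to the actual sampler. Its proof uses the square summability argument for absolute continuity that goes back to Kakutani (1948) and to Kabanov, Liptser and Shiryaev (1977).

**Proposition 4.1.** *If $\mathbf v\ne\mathbf 0$, then Algorithm 3.1 escapes.*

**Proof.** Fix an initial state. Let $\mathbb P$ and $\mathbb Q$ be the laws of Algorithm 3.1 and of the reference chain. Write $\boldsymbol\theta_t=\mathbf z_t+\mathbf r_t$, where
$$\mathbf z_t=\big(\log(y_i/m_i)\big)_{i=1}^n-\mathbf Z\boldsymbol\gamma_t-\boldsymbol\phi_t$$
is known before $\boldsymbol\theta_t$ is drawn. The two chains differ only in this draw. Hence the likelihood ratio of the first $t$ iterations is $\Lambda_t=L_1\cdots L_t$, where
$$L_t=\frac{e^{\xi_t(\mathbf r_t)}}{\int e^{\xi_t}\,d\nu},\qquad \xi_t(\mathbf r)=-\omega_{t-1}\big(\mathbf z_t'\mathbf r+|\mathbf r|^2/2\big).$$

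Let $\epsilon_t=\omega_{t-1}(1+|\mathbf z_t|)$. Under $\mathbb Q$ we have $\omega_t=G_t/(b_\omega+|\boldsymbol\theta_t|^2/2)$ with independent and identically distributed gamma variables $G_t$. Almost surely $G_t=O(\log t)$. Since $\mathbf Z\mathbf v\ne\mathbf 0$, Lemma 4.2 gives $\omega_t=O(t^{-2}\log t)$ and $|\mathbf z_t|=O(t)$. Therefore
$$\sum_t\epsilon_t^2<\infty\qquad\mathbb Q\text{-almost surely}. \tag{5}$$

Put $\tilde\xi_t=\xi_t-\int\xi_t\,d\nu$, so that
$$\log L_t=\tilde\xi_t(\mathbf r_t)-\log\int e^{\tilde\xi_t}\,d\nu .$$
We have $|\tilde\xi_t(\mathbf r)|\le c\,\epsilon_t(1+|\mathbf r|^2)$ and $\tilde\xi_t(\mathbf r)\le\epsilon_t(c+|\mathbf r|)$.

Given everything that precedes the draw of $\mathbf r_t$, the variable $\tilde\xi_t(\mathbf r_t)$ has mean zero and variance at most $c\epsilon_t^2$. Stop the series $\sum_t\tilde\xi_t(\mathbf r_t)$ just before $\sum_t\epsilon_t^2$ exceeds a given constant. The stopped series is an $L^2$-bounded martingale, so by (5) the full series converges $\mathbb Q$-almost surely.

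Next, we use the inequality $e^u\le1+u+u^2e^{\max(u,0)}$. For $\epsilon_t\le1/2$ it gives
$$0\le\log\int e^{\tilde\xi_t}\,d\nu\le c\,\epsilon_t^2\int(1+|\mathbf r|^2)^2e^{|\mathbf r|/2}\,d\nu .$$
The last integral is finite because all $y_i\ge1$. It follows that $\sum_t\log L_t$ converges, so that $\Lambda_\infty>0$, $\mathbb Q$-almost surely. The event $A=\{\boldsymbol\gamma_t/t\to\mathbf v\}$ has $\mathbb Q(A)=1$. Thus $\mathbb P(A)>0$ by Auxiliary Fact 4.1, which proves (i).

Let $h(\mathbf s)>0$ be the probability of $A$ from the initial state $\mathbf s$. Consider an iteration in which all Metropolis proposals are accepted. The values drawn in it have a subprobability density that is positive and continuous in $\mathbf s$, and they determine the next state. Integrating $h$ of the next state against this density gives a lower bound for $h(\mathbf s)$. This bound is positive and, by Fatou's lemma, lower semicontinuous. Hence $h$ is bounded away from zero on compact sets.

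By Lévy's zero–one law, $h(\mathbf s_t)\to0$ almost surely outside $A$. On $A$ we have $|\boldsymbol\gamma_t|\to\infty$. In both cases each compact set is visited finitely many times, which proves (ii). □

**Proof of Theorem 4.1.** If $B$ contains the intercept, then $\mathbf Z_B'\mathbf d\ne\mathbf 0$ because $\mathbf 1'\mathbf d>0$. By Lemma 4.3, some element of $\mathbf v_B$ is a real analytic function of $(\sigma,b)$ that is not identically zero. Its zero set is closed, and it is null by Auxiliary Fact 4.2. Outside this set Proposition 4.1 applies. □

**Proof of Theorem 4.2.** Part (a) follows from Lemma 4.4 and Proposition 4.1. For part (b), note that
$$S_2^2-S_1S_3=-\sum_{i<j}w_iw_jx_ix_j(x_i-x_j)^2 .$$
Choose $i,j$ such that $x_i$ and $x_j$ are different and nonzero, and choose a third index $l$. The polynomial above does not vanish identically on $\{w_l=0\}$. Fix positive values of the other $w_k$ at which it is nonzero there, and let $w_l\to0$. Then $c_w\to\infty$, so the expression in braces in (3) is unbounded. Also, $S_1$ is a nonzero polynomial in $\mathbf w$. Thus $\Delta(\mathbf x,\cdot)$ is a nonzero rational function, and it vanishes only on a null set.

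Finally, use the same true $(\boldsymbol\phi,\boldsymbol\theta)$ for all $N$, and generate the counts from Poisson processes observed up to time $N$. Then $y_i^{(N)}/N\to w_i=m_ie^{\eta_i}$ almost surely. The vector $\mathbf w$ has a density because $\boldsymbol\theta$ has one. Hence part (a) applies almost surely. □

**Proof of Corollary 4.1.** Let $K_k$ be the transition kernel for the prior variance $\sigma_k^2$, and let $K$ be the kernel for the flat prior. All conditional densities and acceptance probabilities are jointly continuous in the state and in the prior precision, including at precision zero. By Scheffé's lemma, for bounded continuous $f$ the function $Kf$ is continuous, and $K_kf\to Kf$ uniformly on compact sets.

Let $\Pi$ be a vague limit of a subsequence of $(\Pi_k)$. For compactly supported continuous functions $f\ge0$ and $0\le g\le1$,
$$\Pi(f)=\lim\Pi_k(K_kf)\ge\lim\Pi_k(gK_kf)=\Pi(gKf).$$
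Letting $g$ increase to one gives $\Pi\ge\Pi K$. These two measures have the same finite mass, so $\Pi=\Pi K$. As $K$ has no invariant probability distribution, $\Pi=0$. Therefore $\Pi_k(F)\to0$ for every compact set $F$. On the other hand, by dominated convergence the posteriors converge in total variation to the proper posterior for the flat prior. The conclusion follows. □

## 5 Limiting distribution for Gaussian data

Consider now the Gaussian model (2), and assume that all moves in Step 4 are Gibbs moves. We record the state immediately after each draw of the intercept. Let $J$ be the set of slopes that are updated between the centering and that draw, and let $\mathbf x_j$ be the $j$th covariate. Define
$$\rho_j=\frac{\mathbf x_j'\mathbf W\mathbf 1}{(\mathbf x_j'\mathbf W\mathbf x_j)^{1/2}(\mathbf 1'\mathbf W\mathbf 1)^{1/2}},\qquad
\kappa=\frac{\bar w}{n}\sum_{i=1}^n\frac1{w_i},\qquad
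\varepsilon=\Big(\sum_{j\in J}\rho_j^2\Big)^{1/2}\Big(\frac{\bar w}{n}\sum_{i=1}^n\frac1{w_i+\tau h_i}\Big)^{1/2}.$$
Thus $\kappa\ge1$ is the ratio of the arithmetic mean of the error precisions to their harmonic mean.

We say that the algorithm *converges* if, from every initial state, its law tends to a single Gaussian distribution whose mean is the posterior mean. We then denote the limiting covariance matrix by $\mathbf V$. The posterior covariance matrix is $\boldsymbol\Sigma$, and $\preceq$ is the positive semidefinite order.

**Theorem 5.1.** *For the Gaussian model with known variances and Gibbs moves, the following hold.*

(a) *The limiting distribution is the posterior if and only if either $\rho_j=0$ for all $j\in J$, or $w_i+\tau\sum_{j>i}g_{ij}$ does not depend on $i$.*

(b) *If $\varepsilon<1$, then the algorithm converges and $(1+\varepsilon)^{-1}\boldsymbol\Sigma\preceq\mathbf V\preceq(1-\varepsilon)^{-1}\boldsymbol\Sigma$.*

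*Suppose in addition that the intercept is updated last in Step* 4.

(c) *If $\kappa\le2$, then the algorithm converges for every graph, design and $\tau$. If $\kappa<2$, then*
$$(2+\sqrt{2\kappa})^{-1}\boldsymbol\Sigma\preceq\mathbf V\preceq(2-\sqrt{2\kappa})^{-1}\boldsymbol\Sigma .$$

(d) *Let $1\le p\le n-1$ and $\kappa>\kappa_p=1+\sec^{2p+2}\{\pi/(2p+2)\}$. Then there is a design with $p$ covariates such that, for every graph and all sufficiently small $\tau$, the state tends to infinity exponentially fast with probability one. As $\kappa_p\to2$, the constant $2$ in part* (c) *cannot be increased.*

(e) *Let $p=1$, with covariate $\mathbf x$. Put $\bar x_w=\sum_iw_ix_i/\sum_iw_i$ and*
$$\lambda=(\bar x_w-\bar x)\frac{\sum_iw_ix_i}{\sum_iw_ix_i^2}.$$
*If $|\lambda|<1$, then the algorithm converges for all sufficiently small $\tau$. As $\tau\to0$, the ratio of the limiting variance of the slope to its posterior variance tends to $1/(1-\lambda)$.*

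For example, let half of the subregions have $(x_i,w_i)=(1,19)$ and the others $(x_i,w_i)=(-1,1)$. The covariate is standardized, and yet $\lambda=0.81$. For small $\tau$ the sampler inflates the variance of the slope more than fivefold, on any map of any even size.

For the proof, we follow linear functionals backward in time. Let $\mathbf s$ be the deviation of $(\boldsymbol\psi,\boldsymbol\beta)$ from its posterior mean, and use the same symbols for its two parts. The posterior precision matrix $\mathbf Q$ satisfies
$$\mathbf s'\mathbf Q\mathbf s=\tau\boldsymbol\psi'\mathbf H\boldsymbol\psi+\mathbf e'\mathbf W\mathbf e,\qquad \mathbf e=\boldsymbol\psi+\mathbf X\boldsymbol\beta .$$
Multiplying $\mathbf W$ and $\tau$ by a common constant only rescales $\mathbf s$, so we assume that $\sum_iw_i=1$. Write $\|\mathbf f\|^2=\mathbf f'\mathbf Q^{-1}\mathbf f$ for the posterior variance of $\mathbf f'\mathbf s$.

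A Gibbs move in the direction $\mathbf u$ gives $\mathbf f'\mathbf s_{\rm new}=\tilde{\mathbf f}'\mathbf s_{\rm old}+q\zeta$, where $\zeta$ is an independent standard normal variable and
$$q=\frac{\mathbf f'\mathbf u}{(\mathbf u'\mathbf Q\mathbf u)^{1/2}},\qquad\tilde{\mathbf f}=\mathbf f-\frac{q\,\mathbf Q\mathbf u}{(\mathbf u'\mathbf Q\mathbf u)^{1/2}},\qquad\|\tilde{\mathbf f}\|^2=\|\mathbf f\|^2-q^2. \tag{6}$$
The direction of the intercept is $\boldsymbol\iota=(\mathbf 1,\mathbf 0)$. Hence passing backward through a draw of the intercept maps every functional into $\mathcal F=\{\mathbf f:\mathbf f'\boldsymbol\iota=0\}$.

Take $\mathbf f\in\mathcal F$ and pass backward through the slopes in $J$, Steps 3 and 2, the other slopes, and the preceding draw of the intercept. This yields a functional $\mathcal A\mathbf f\in\mathcal F$ and a Gaussian noise term, whose variance we denote by $T(\mathbf f)$. Let $q_1,\dots,q_p$ and $q_0$ be the coefficients in (6) for the slopes and the intercept. Let $\mathbf f^c$ be the functional reached just after the centering, and let $\mathbf f^c_\psi$ be its $\boldsymbol\psi$ part. Define
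$$\mathbf M=\mathbf W+\tau(\mathbf D-\mathbf L),\qquad\chi=\mathbf 1'\mathbf f^c_\psi,\qquad\mathbf z=(\mathbf M')^{-1}\mathbf P\mathbf f^c_\psi .$$

**Lemma 5.1.** *The quadratic form $T$ is positive definite on $\mathcal F$, and*
$$T(\mathbf f)=\sum_{j=0}^pq_j^2+\mathbf z'(\mathbf W+\tau\mathbf D)\mathbf z,\qquad\|\mathbf f\|^2-\|\mathcal A\mathbf f\|^2=T(\mathbf f)+2\chi\bar z . \tag{7}$$
*Moreover, $\chi=-\sum_{j\in J}\rho_jq_j$. If the intercept is updated last, then also $\chi=q_0+\mathbf w'\mathbf z$.*

Without the term $2\chi\bar z$, (7) is the classical energy identity for the Gauss–Seidel iteration, whose connection with the Gibbs sampler is developed by Roberts and Sahu (1997). The whole effect of the centering lies in that term.

**Proof of Theorem 5.1.** Suppose that $T+2\chi\bar z$ is positive definite. Then $\mathcal A$ is a strict contraction by (7), and the algorithm converges. For $\mathbf f\in\mathcal F$, the limiting and posterior variances are
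$$\mathbf f'\mathbf V\mathbf f=\sum_{t\ge0}T(\mathcal A^t\mathbf f),\qquad\|\mathbf f\|^2=\sum_{t\ge0}(T+2\chi\bar z)(\mathcal A^t\mathbf f). \tag{8}$$
For a general functional, the most recent draw of the intercept adds the same amount to both variances. Consequently, for $0<c_1\le1\le c_2$,
$$c_1T\le T+2\chi\bar z\le c_2T\quad\text{implies}\quad c_2^{-1}\boldsymbol\Sigma\preceq\mathbf V\preceq c_1^{-1}\boldsymbol\Sigma. \tag{9}$$

*Part* (a). If $\chi\bar z\equiv0$, then $\mathbf V=\boldsymbol\Sigma$ by (9). Conversely, if the limit is the posterior, then the posterior is invariant. This gives $\|\mathbf f\|^2=\|\mathcal A\mathbf f\|^2+T(\mathbf f)$, and so $\chi\bar z\equiv0$. A product of two linear forms vanishes identically only if one of them does.

For any $\mathbf f_\psi\in\mathbf 1^\perp$, the $q_j$ with $j\in J$ can be given arbitrary values by choosing the slope elements of $\mathbf f$ in succession. Thus $\chi\equiv0$ exactly when all the corresponding $\rho_j$ vanish. Taking these $q_j$ equal to zero shows that $\mathbf P\mathbf f^c_\psi$ ranges over $\mathbf 1^\perp$. Since $n\bar z=(\mathbf P\mathbf f^c_\psi)'\mathbf M^{-1}\mathbf 1$, we have $\bar z\equiv0$ exactly when $\mathbf M\mathbf 1$ is proportional to $\mathbf 1$. The elements of $\mathbf M\mathbf 1$ are $w_i+\tau\sum_{j>i}g_{ij}$.

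*Part* (b). By Lemma 5.1 and the Cauchy–Schwarz inequality,
$$|2\chi\bar z|\le2\varepsilon\Big(\sum_{j\in J}q_j^2\Big)^{1/2}\{\mathbf z'(\mathbf W+\tau\mathbf D)\mathbf z\}^{1/2}\le\varepsilon T .$$
The result follows from (9).

*Part* (c). Let
$$\mathbf u=(q_0,\mathbf W^{1/2}\mathbf z),\qquad\mathbf u_1=(1,\mathbf W^{1/2}\mathbf 1),\qquad\mathbf u_2=(0,n^{-1}\mathbf W^{-1/2}\mathbf 1).$$
Then $\chi=\mathbf u'\mathbf u_1$, $\bar z=\mathbf u'\mathbf u_2$ and $|\mathbf u|^2\le T$. We have $|\mathbf u_1|^2=2$, $|\mathbf u_2|^2=\kappa$ and $\mathbf u_1'\mathbf u_2=1$. Hence the extreme eigenvalues of $\mathbf u_1\mathbf u_2'+\mathbf u_2\mathbf u_1'$ are $1\pm\sqrt{2\kappa}$. For $\kappa<2$ we can therefore apply (9) with $c_1=2-\sqrt{2\kappa}$ and $c_2=2+\sqrt{2\kappa}$.

For $\kappa=2$ we obtain $T+2\chi\bar z\ge T-|\mathbf u|^2\ge\tau\mathbf z'\mathbf D\mathbf z$. If $\mathbf z=\mathbf 0$, then $T+2\chi\bar z=T$. So this form is still positive definite, and the algorithm converges.

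*Part* (d). The map $\mathcal A$ and the forms $T,\chi,\bar z$ are defined and continuous for all $\tau\ge0$ and all designs with nonzero columns. The nonzero eigenvalues of $\mathcal A$ are those of one iteration without noise.

Consider this iteration at $\tau=0$. Step 2 gives $\boldsymbol\delta=-\mathbf e$, so Steps 2 and 3 replace $\mathbf e$ by $\bar e\mathbf 1$. Each move in Step 4 then projects $\mathbf e$ onto the orthogonal complement of the corresponding column of $\mathbf Z$, in the inner product given by $\mathbf W$. Thus the new state depends only on $(\bar e,\boldsymbol\beta)$. The average $\bar e$ is multiplied by a number $\Lambda$, and $\boldsymbol\beta$ is shifted by a vector proportional to $\bar e$. Apart from zeros, the eigenvalues are $\Lambda$ and $p$ ones.

The vector $\mathbf k=(n^{-1}\mathbf W^{-1}\mathbf 1-\mathbf 1)/\sqrt{\kappa-1}$ is such that $\mathbf 1$ and $\mathbf k$ are $\mathbf W$-orthonormal and $\bar k=\sqrt{\kappa-1}$. Let $\vartheta=\pi/(2p+2)$, and take the covariates, in the order in which they are updated, to be
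$$\mathbf x_j=-\sin(j\vartheta)\mathbf 1+\cos(j\vartheta)\mathbf k,\qquad j=1,\dots,p .$$
Each of the $p+1$ projections turns $\mathbf e$ by the angle $\vartheta$ and multiplies its length by $\cos\vartheta$. Together they map $\mathbf 1$ to $(\cos\vartheta)^{p+1}\mathbf k$. Hence $\Lambda=\sqrt{\kappa-1}\,(\cos\vartheta)^{p+1}>1$.

This eigenvalue is simple. It remains real and larger than one when we perturb the design slightly to make it of full rank, and then take $\tau>0$ small. For a corresponding eigenvector $\mathbf f$ of $\mathcal A$, the sequence $\mathbf f'\mathbf s_t$ is a Gaussian autoregression with coefficient $\Lambda>1$ and innovation variance $T(\mathbf f)>0$. So $\Lambda^{-t}\mathbf f'\mathbf s_t$ converges almost surely to a nondegenerate Gaussian variable, which is almost surely nonzero.

*Part* (e). Scale $\mathbf x$ so that $\mathbf x'\mathbf W\mathbf x=1$, and put $\rho=\mathbf w'\mathbf x$. At $\tau=0$ the two projections map $\mathbf 1$ to $\rho^2\mathbf 1-\rho\mathbf x$, so $\Lambda=\rho(\rho-\bar x)=\lambda$.

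Still at $\tau=0$, consider $\mathbf f_0=(\rho(\mathbf w-n^{-1}\mathbf 1),1)$. Passing it backward through one cycle gives
$$q_1=1,\qquad\chi=-\rho,\qquad\mathbf z=\rho\mathbf 1-\mathbf x,\qquad q_0=-\rho,\qquad\mathcal A\mathbf f_0=\mathbf f_0 .$$
Hence $T(\mathbf f_0)=2$ and $2\chi\bar z=-2\lambda$.

For small $\tau>0$, the map $\mathcal A$ has a simple real eigenvalue $\Lambda_\tau\to1$ with eigenvector $\mathbf f_\tau\to\mathbf f_0$. The other eigenvalues stay in a fixed disc of radius less than one. By (7),
$$(1-\Lambda_\tau^2)\|\mathbf f_\tau\|^2\to2(1-\lambda)>0 .$$
Therefore $\Lambda_\tau<1$ for small $\tau$, and the algorithm converges. The formulas in (8) then hold, and $(1-\Lambda_\tau^2)\mathbf f_\tau'\mathbf V\mathbf f_\tau\to2$.

Write the functional that gives the slope as a multiple of $\mathbf f_\tau$ plus a vector in the complementary invariant subspace of $\mathcal A$. By (8), both variances of the latter vector remain bounded as $\tau\to0$. The posterior variance of the slope is at least $1/(\tau\mathbf x'\mathbf H\mathbf x)$, by the Cauchy–Schwarz inequality applied with $\mathbf s=(-\mathbf x,1)$, and so it tends to infinity. Thus the variance ratio for the slope has the same limit as that for $\mathbf f_\tau$, which is $1/(1-\lambda)$. □

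## 6 Discussion

The distribution $N(\mathbf 0,\tau^{-1}\mathbf H^+)$ is a well defined prior, and the formal Bayesian procedures built on it are unaffected by our results. What fails in general is the identification of the resulting posterior with the output of a sampler that centers on the fly. Under a flat prior for the intercept, the repair is free: the average removed from the random effects should be added to the intercept.

The results for count data concern limiting behavior, and they give no bound on the time at which the chain leaves the bulk of the posterior. That time may be very long, so transience is compatible with runs that appear stable. Theorem 5.1(e) describes a different kind of error, which is present in a chain that does converge.

Several cases remain open. Our proof of transience requires positive counts, the unstructured effects $\boldsymbol\theta$, exact conditional draws of the random effects, and an update of a fixed effect directly after the centering. It does not cover samplers that update the random effects by Metropolis steps, and we make no claim about any particular software. Finally, Theorem 4.1 does not identify the exceptional null set. For a given data set and tuning, Proposition 4.1 provides a sufficient condition, and the velocity can be estimated from independent replications of a single equilibrium iteration.

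## Appendix: Proofs of the lemmas

**Proof of Lemma 4.1.** Let $x_*=\min\{|x_i|:x_i\ne0\}$ and $u_0=(1+|\mathbf r|)/x_*$. The derivative of $U(\mathbf r+u\mathbf x)$ in $u$ is $\sum_ix_iy_i(e^{r_i+ux_i}-1)$. For $u\ge u_0$, each term with $x_i\neq0$ is at least $x_*/2$. For $u\le-u_0$, each such term is at most $-x_*/2$. Hence the excess of $|u|$ over $u_0$ is stochastically smaller than an exponential variable with rate $x_*/2$, and $E|u|\le u_0+2/x_*$. □

**Proof of Lemma 4.2.** Given $\tau$, consider the product density on $\mathbf 1^\perp\times\mathbb R^n$ that is proportional to
$$\exp\{-\tau\boldsymbol\phi'\mathbf H\boldsymbol\phi/2-U(\mathbf r)\}.$$
During Step 2, follow the centered random effects together with the residuals. Since $\mathbf P\mathbf H\mathbf P=\mathbf H$, the update of site $i$ is a conditional draw from this density along the direction $(\mathbf P\mathbf e_i,\mathbf e_i)$, where $\mathbf e_i$ is the $i$th unit vector. So the density is preserved. In an equilibrium iteration, therefore, $(\mathbf P\boldsymbol\phi^*,\tau)$ follows the prior and $\mathbf r^*\sim\nu$.

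By (4), $\mathbf r^c$ is integrable. The increment of a Metropolis move is no larger in norm than its Gaussian proposal. Together with Lemma 4.1, applied successively, this shows that the change of $\boldsymbol\gamma$ is integrable. The change of $\boldsymbol\phi$ is $\mathbf P(\mathbf r^*-\mathbf r)$, which is integrable with mean zero.

In the reference chain, Step 5 draws a fresh $\mathbf r$ from $\nu$ and draws $\tau$ from its prior conditional distribution given $\boldsymbol\phi$. Thus $(\boldsymbol\phi_t,\tau_t,\mathbf r_t)$ is a Markov chain for which the product of the prior and $\nu$ is invariant. It has an everywhere positive transition density, so its stationary version is ergodic. This remains true when we append to each state the independent random numbers used in the next iteration.

The ergodic theorem now gives $\boldsymbol\gamma_t/t\to\mathbf v$ and $\boldsymbol\phi_t/t\to\mathbf 0$ for almost every initial $(\boldsymbol\phi,\tau,\mathbf r)$. After one iteration this triple has a density, so the limits hold from every initial state. Finally, $\mathbf r_t/t\to\mathbf 0$ because the $\mathbf r_t$ are identically distributed and integrable. Since $\mathbf r_t-\mathbf Z\boldsymbol\gamma_t-\boldsymbol\phi_t-\boldsymbol\theta_t$ is constant, $\boldsymbol\theta_t/t\to-\mathbf Z\mathbf v$. □

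**Proof of Lemma 4.3.** In an equilibrium iteration, let
$$A(\mathbf u,\tau)=E\big[\min\{1,e^{U(\mathbf r^c)-U(\mathbf r^c+\mathbf Z_B\mathbf u)}\}\,\big|\,\tau\big].$$
This function takes values in $[0,1]$ and does not depend on $\sigma$ or $b$. For a positive constant $c$ that is free of $(\sigma,b)$,
$$\mathbf v_B=c\,\sigma^{-|B|}b^a\int_0^\infty\!\!\int\mathbf u\,A(\mathbf u,\tau)\,\tau^{a-1}\exp\Big\{-b\tau-\frac{\mathbf u'\mathbf C^{-1}\mathbf u}{2\sigma^2}\Big\}\,d\mathbf u\,d\tau .$$
The integral converges absolutely and locally uniformly for complex $b$ and $\sigma^{-2}$ with positive real parts. Hence $\mathbf v_B$ is real analytic.

As $b\to\infty$, we have $\tau\to0$ in probability. Write $\boldsymbol\phi=\tau^{-1/2}\boldsymbol\phi^0$, where $\boldsymbol\phi^0\sim N(\mathbf 0,\mathbf H^+)$. As a function of $\boldsymbol\delta$, the prior factor in Step 2 is proportional to
$$\exp(-\tau^{1/2}\boldsymbol\delta'\mathbf H\boldsymbol\phi^0-\tau\boldsymbol\delta'\mathbf H\boldsymbol\delta/2),$$
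which tends to one as $\tau\to0$. The marginals of $\nu$ have exponential tails, so the normalizing constants of the full conditionals converge by dominated convergence. By Scheffé's lemma, the law of $(\mathbf r,\mathbf r^*)$ tends to $\nu\otimes\nu$ in total variation. Thus $\lim_{b\to\infty}\mathbf v_B$ is obtained by taking $\mathbf r$ and $\mathbf r^*$ independent, as we do from now on.

Let $\boldsymbol\mu,\boldsymbol\mu^*,\boldsymbol\mu^c$ be the Poisson means that correspond to $\mathbf r,\mathbf r^*,\mathbf r^c$, and let $\operatorname{gm}$ denote the geometric mean. By (4),
$$\boldsymbol\mu^c=\boldsymbol\mu^*\operatorname{gm}(\boldsymbol\mu)/\operatorname{gm}(\boldsymbol\mu^*).$$
The moments of the gamma distribution, which are finite here because $y_j>1/n$, give $E\boldsymbol\mu^c-\mathbf y=\mathbf d$.

The proportions $\boldsymbol\pi=\boldsymbol\mu/\mathbf 1'\boldsymbol\mu$ and $\boldsymbol\pi^*=\boldsymbol\mu^*/\mathbf 1'\boldsymbol\mu^*$ have the same Dirichlet distribution. They are independent of each other and of $\mathbf 1'\boldsymbol\mu$. Since $\mathbf 1'\boldsymbol\mu^c=(\mathbf 1'\boldsymbol\mu)\operatorname{gm}(\boldsymbol\pi)/\operatorname{gm}(\boldsymbol\pi^*)$, Jensen's inequality gives
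$$E(\mathbf 1'\boldsymbol\mu^c)=(\mathbf 1'\mathbf y)\,E\{\operatorname{gm}(\boldsymbol\pi)\}\,E\{1/\operatorname{gm}(\boldsymbol\pi)\}>\mathbf 1'\mathbf y .$$
The inequality is strict because $n\ge2$. Hence $\mathbf 1'\mathbf d>0$.

Finally, write the proposal as $\sigma\mathbf u$ with $\mathbf u\sim N(\mathbf 0,\mathbf C)$, and put $I_\sigma=U(\mathbf r^c+\sigma\mathbf Z_B\mathbf u)-U(\mathbf r^c)$. As $E\mathbf u=\mathbf 0$,
$$\lim_{b\to\infty}\sigma^{-2}\mathbf v_B=E\big[\mathbf u\,\{\min(1,e^{-I_\sigma})-1\}/\sigma\big].$$
For $\sigma\le1$ we have $|I_\sigma|/\sigma\le c(1+\mathbf 1'\boldsymbol\mu^c)|\mathbf u|e^{c|\mathbf u|}$. Moreover, $I_\sigma/\sigma\to\mathbf g'\mathbf u$ as $\sigma\to0$, where $\mathbf g=\mathbf Z_B'(\boldsymbol\mu^c-\mathbf y)$. By dominated convergence and the symmetry of $\mathbf u$, the expectation tends to
$$-E\{\mathbf u\max(\mathbf g'\mathbf u,0)\}=-\tfrac12\mathbf C\,E\mathbf g=-\tfrac12\mathbf C\mathbf Z_B'\mathbf d .\qquad\square$$

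**Proof of Lemma 4.4.** Let $k_N(\mathbf r)$ be the mean increment of the Gibbs move when the residual vector is $\mathbf r$. This move preserves $\nu$, so $Ek_N(\mathbf r^*)=0$. Therefore
$$v_x=E\{k_N(\mathbf r^c)-k_N(\mathbf r^*)\}. \tag{10}$$

Both $\mathbf r$ and $\mathbf r^*$ have law $\nu$. Hence $\sqrt N\mathbf r$, $\sqrt N\mathbf r^*$ and $\sqrt N\mathbf r^c$ have bounded moments of all orders, and $\sqrt N\mathbf r$ tends in law to $N(\mathbf 0,\mathbf W^{-1})$, where $\mathbf W=\operatorname{diag}(\mathbf w)$.

Given the preceding draws, the density of $\sqrt Nr_i^*$ at $u$ is proportional to its density under $\nu$ multiplied by $\exp\{o_iu/\sqrt N-\tau h_iu^2/(2N)\}$. Here $o_i$ and $\tau$ are bounded in probability, because the prior does not depend on $N$. So this conditional law approaches the law under $\nu$ in total variation, in probability. It follows that $\sqrt N(\mathbf r,\mathbf r^*)$ converges in law, together with all its moments, to a pair $(\mathbf R,\mathbf R^*)$ of independent $N(\mathbf 0,\mathbf W^{-1})$ vectors.

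By Lemma 4.1 and the moment bounds, the event that $\mathbf r^*$ or $\mathbf r^c$ lies outside a fixed neighborhood of the origin contributes $o(N^{-1})$ to (10). Inside that neighborhood, let $\hat u(\mathbf r)$ minimize $f(u)=U(\mathbf r+u\mathbf x)/N$. This function is smooth and convex, and its second derivative near the minimum is bounded away from zero. Laplace's method gives, uniformly,
$$k_N(\mathbf r)=\hat u(\mathbf r)-\frac{f'''(\hat u)}{2Nf''(\hat u)^2}+o(N^{-1}).$$
The coefficient of $N^{-1}$ is continuous in $(\mathbf r,\mathbf y/N)$. Its values at $\mathbf r^c$ and $\mathbf r^*$ have the same limit, so this term also contributes $o(N^{-1})$ to (10).

Let $\mathbf G=\mathbf I-\mathbf x\mathbf x'\mathbf W/S_2$. Expanding the equation $f'(\hat u)=0$ gives
$$\hat u(\mathbf r)=-\frac{\mathbf x'\mathbf W\mathbf r}{S_2}-\frac1{2S_2}\sum_iw_ix_i(\mathbf G\mathbf r)_i^2+O(|\mathbf r|^3),$$
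where, in this display only, $\mathbf w$ stands for $\mathbf y^{(N)}/N$. The linear term has the same expectation at $\mathbf r^c$ and $\mathbf r^*$, because $E(\bar r^*-\bar r)=0$ exactly. Only the quadratic term remains in the limit.

Put $\ell_i=(\mathbf G\mathbf 1)_i=1-S_1x_i/S_2$. The vector $\sqrt N\mathbf G\mathbf r^c$ tends in law to $\mathbf G\mathbf R^*-(\bar R^*-\bar R)\boldsymbol\ell$, and
$$\operatorname{Var}(\bar R^*-\bar R)=2c_w,\qquad\operatorname{Cov}\{(\mathbf G\mathbf R^*)_i,\bar R^*\}=\frac1{nw_i}-\frac{x_i\bar x}{S_2}.$$
Hence
$$Nv_x\to-\frac1{S_2}\sum_iw_ix_i\ell_i\Big(c_w\ell_i-\frac1{nw_i}+\frac{x_i\bar x}{S_2}\Big).$$
The three sums that appear here are
$$\sum_iw_ix_i\ell_i^2=-\frac{S_1(S_2^2-S_1S_3)}{S_2^2},\qquad\frac1n\sum_ix_i\ell_i=\bar x-\frac{S_1\overline{x^2}}{S_2},\qquad\sum_iw_ix_i^2\ell_i=\frac{S_2^2-S_1S_3}{S_2}.$$
Substituting them shows that the limit is $\Delta(\mathbf x,\mathbf w)/S_2^3$. □

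## References

Besag, J. and Kooperberg, C. (1995). On conditional and intrinsic autoregressions. *Biometrika* **82**, 733–746.

Besag, J., York, J. and Mollié, A. (1991). Bayesian image restoration, with two applications in spatial statistics. *Annals of the Institute of Statistical Mathematics* **43**, 1–20.

Durrett, R. (2019). *Probability: Theory and Examples*, 5th ed. Cambridge: Cambridge University Press.

Ferreira, M. A. R. (2019). The limiting distribution of the Gibbs sampler for the intrinsic conditional autoregressive model. *Brazilian Journal of Probability and Statistics* **33**, 734–744.

Gelfand, A. E. and Sahu, S. K. (1999). Identifiability, improper priors, and Gibbs sampling for generalized linear models. *Journal of the American Statistical Association* **94**, 247–253.

Hobert, J. P. and Casella, G. (1996). The effect of improper priors on Gibbs sampling in hierarchical linear mixed models. *Journal of the American Statistical Association* **91**, 1461–1473.

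Jin, Z. and Hobert, J. P. (2022). On the convergence rate of the "out-of-order" block Gibbs sampler. *Statistics & Probability Letters*. arXiv:2110.14611.

Kabanov, Yu. M., Liptser, R. Sh. and Shiryaev, A. N. (1977). On the question of absolute continuity and singularity of probability measures. *Mathematics of the USSR-Sbornik* **33**, 203–221.

Kakutani, S. (1948). On equivalence of infinite product measures. *Annals of Mathematics* **49**, 214–224.

Keefe, M. J., Ferreira, M. A. R. and Franck, C. T. (2018). On the formal specification of sum-zero constrained intrinsic conditional autoregressive models. *Spatial Statistics* **24**, 54–65.

Medina-Aguayo, F. J., Lee, A. and Roberts, G. O. (2016). Stability of noisy Metropolis–Hastings. *Statistics and Computing* **26**, 1187–1211.

Mityagin, B. S. (2020). The zero set of a real analytic function. *Mathematical Notes* **107**, 529–530.

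Paciorek, C. (2009). Technical Vignette 5: Understanding intrinsic Gaussian Markov random field spatial models, including intrinsic conditional autoregressive models. Department of Statistics, University of California, Berkeley.

Roberts, G. O., Rosenthal, J. S. and Schwartz, P. O. (1998). Convergence properties of perturbed Markov chains. *Journal of Applied Probability* **35**, 1–11.

Roberts, G. O. and Sahu, S. K. (1997). Updating schemes, correlation structure, blocking and parameterization for the Gibbs sampler. *Journal of the Royal Statistical Society, Series B* **59**, 291–317.

van Dyk, D. A. and Jiao, X. (2015). Metropolis–Hastings within partially collapsed Gibbs samplers. *Journal of Computational and Graphical Statistics* **24**, 301–327.

van Dyk, D. A. and Park, T. (2008). Partially collapsed Gibbs samplers: Theory and methods. *Journal of the American Statistical Association* **103**, 790–796.
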